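\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CD}{{}^{C}\mathbb{D}^{\psi}_{0^{+}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Ultraslow Limit of Distributed-Order Optimal Control:\\
A Hamilton--Jacobi Equation on Phase Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the distribution of orders reaches zero, a distributed-order system evolves ultraslowly, typically in logarithmic time. We determine what autonomous optimal control problems become on this time scale, that is, for slow dynamics and long horizons. The control set is compact, the dynamics are Lipschitz, and the running payoff has slopes of at most linear growth. The rescaled horizon $\tau$ and the one-sided Lipschitz constant $\mu$ of the dynamics must satisfy $\tau\mu<1$, which holds at every horizon for dissipative systems. No convexity is assumed. We prove that the optimal mean payoff converges, with an explicit rate, to $h(\tau,x_0,0)$, where $h$ is the viscosity solution of $\partial_r h=\nabla_x h\cdot\nabla_p h$ whose initial datum is the maximized Pontryagin Hamiltonian. The same equation determines the limit of the reachable sets, and running and terminal payoffs decouple. We also obtain a turnpike theorem under a concavity condition, or for regular Hamiltonians and small $\tau$. An example shows that otherwise optimal controls can oscillate with a period that is a fractional power of the horizon. The results also describe Caputo problems whose order tends to zero.
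\end{abstract}

\noindent\textbf{Keywords:} distributed-order fractional calculus; ultraslow dynamics; dynamic programming; viscosity solutions; turnpike property.

\noindent\textbf{MSC:} 26A33; 49L25; 49J21; 93B03.

\section{Introduction}

A distributed-order derivative is an average of fractional derivatives with respect to a weight $\psi$ on the orders \cite{caputo}. The main feature that separates it from a derivative of any single order appears when $\psi(0)>0$. The response to a constant input then grows like $\log t$, and this is why such operators are used to model ultraslow relaxation and diffusion \cite{kochubei}.

The calculus of variations with these operators was begun by Almeida and Morgado \cite{almeida}. Nda\"{\i}rou and Torres studied the basic optimal control problem, giving a weak maximum principle and a sufficient condition under concavity \cite{NT20}, and later a maximum principle for constrained controls \cite{NT21}. For Caputo and singular Volterra systems see \cite{BB,LY}. These results concern a fixed horizon. Dynamic programming is available for Caputo systems, but its state is the whole past trajectory \cite{gomoyunov}. For ordinary differential equations, long horizons are described by turnpike theorems \cite{TZ}. We know of no corresponding description of the ultraslow regime, and the aim of this paper is to give one.

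We consider the problem
\begin{equation}\tag{P}\label{P}
\begin{gathered}
J[u]=\frac1T\int_0^T L(x(t),u(t))\,dt\longrightarrow\max,\\
\CD x(t)=\varepsilon f(x(t),u(t)),\qquad x(0)=x_0\in\R^n,\qquad u(t)\in U .
\end{gathered}
\end{equation}
Let $\tau$ be the displacement that $f\equiv1$ produces in time $T$. For a single order, \eqref{P} depends on $(\varepsilon,T)$ only through $\tau$, by a change of the time unit. This is false for a distribution of orders. If $\psi(0)>0$, then $\tau\sim\varepsilon\log T/\psi(0)$, and the limit $T\to\infty$ with $\tau$ fixed is singular. Formally, the state equation turns into the algebraic relation $x=x_0+\tau f(x,u)$, and \eqref{P} into a static problem.

The formal limit is wrong in general, because the control can exploit every intermediate time scale $T^\beta$, $0<\beta<1$. We show that the correct limit is governed by the Cauchy problem
\begin{equation}\label{HJ}
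\partial_r h=\nabla_x h\cdot\nabla_p h,\qquad
h(0,x,p)=H(x,p):=\max_{v\in U}\{L(x,v)+p\cdot f(x,v)\}.
\end{equation}
The equation is the same for all problems, and the data enter only through the initial condition. Its evolution variable is a logarithmic time scale. Thus a finite-dimensional form of dynamic programming reappears in the limit, running across scales.

Our hypotheses are the Lipschitz conditions \eqref{hyp} and the bound $\tau\mu<1$, where $\mu$ is the one-sided Lipschitz constant of $f$. Theorem~\ref{thm:value} shows that the value of \eqref{P} tends to $h(\tau,x_0,0)$. When $\psi$ is continuous and $\psi(0)>0$, the error is $O(\log\log T/\log T)$; if also $\mu<0$, the approximation as $\varepsilon\to0$ is uniform over all horizons (Corollary~\ref{cor:uniform}). Theorem~\ref{thm:terminal} identifies the limit of the reachable sets and of the values of Bolza problems. Theorem~\ref{thm:turnpike} gives sufficient conditions for the static limit to be correct, and Example~\ref{ex:osc} shows how it fails.

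Several ideas of the proofs come from other fields. Moving averages are compared with dyadic martingales in ergodic theory \cite{JKRW}, and the replacement of a long-range interaction by a hierarchical one goes back to Dyson \cite{dyson}. Optimization over martingales by repeated concavification comes from games with incomplete information \cite{AM,CR}. We pass to the limit by the method of Barles and Souganidis \cite{BS}, and we steer the terminal state by the extremal aiming of Krasovskii and Subbotin \cite{KS}. The bilinear nonlinearity in \eqref{HJ} also occurs in Mourrat's work on bipartite spin glasses \cite{mourrat}. That oscillating controls can outperform a formally reduced problem is known for singularly perturbed ordinary differential equations \cite{gaitsgory}.

Section~\ref{sec:pre} fixes notation and collects the facts we need. Section~\ref{sec:main} contains the new results: a sensitivity analysis, the limit of the values, the limit of the terminal states, and the turnpike theorem with the example. Section~\ref{sec:conc} concludes with some open questions.

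\section{Preliminaries}\label{sec:pre}

Let $\psi$ be a nonzero finite Borel measure on $(0,1)$. This covers the continuous densities on $[0,1]$ used in \cite{NT20}, which we also denote by $\psi$, as well as single orders.

\begin{Definition}[See \cite{caputo,kochubei}]
The Caputo distributed-order derivative and its symbol are
\[
\CD x(t)=\int {}^{C}D^{\alpha}_{0^+}x(t)\,\psi(d\alpha),\qquad
\Phi(s)=\int s^\alpha\,\psi(d\alpha).
\]
\end{Definition}

Since $\Phi$ is an unbounded complete Bernstein function, $1/\Phi$ is the Laplace transform of a locally integrable, completely monotone function $\ell_\psi$ \cite[Chapter~7]{SSV}. In particular, $\ell_\psi$ is positive and nonincreasing. We put $\Lambda_\psi(t)=\int_0^t\ell_\psi$. As usual, the problem $\CD x=F$, $x(0)=x_0$, is understood in the integral form $x(t)=x_0+\int_0^t\ell_\psi(t-s)F(s)\,ds$.

After the horizon is rescaled to $[0,1]$, only two numbers attached to the kernel will matter.

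\begin{Definition}
A \emph{kernel of type} $(\tau,\eta)$ is a nonnegative nonincreasing function $\ell$ on $(0,1]$ such that $\int_0^1\ell=\tau>0$ and $t\ell(t)\le\eta$ for all $t$. We extend $\ell$ by zero and write
\[
\Lambda(t)=\int_0^t\ell,\qquad \I F(t)=\int_0^t\ell(t-s)F(s)\,ds .
\]
\end{Definition}

For such a kernel,
\begin{equation}\label{slow}
0\le\Lambda(t)-\Lambda(s)\le\eta\log(t/s),\qquad 0<s\le t.
\end{equation}
The rescaled kernel of \eqref{P} is $\ell(t)=\varepsilon T\ell_\psi(Tt)$. It has type
\begin{equation}\label{type}
\tau=\varepsilon\Lambda_\psi(T),\qquad \eta=\varepsilon\sup_{0<t\le T}t\ell_\psi(t).
\end{equation}

\begin{Lemma}\label{lem:regimes}
Let $\tau$ and $\eta$ be given by \eqref{type}.
\begin{itemize}
\item[(i)] If $\psi((0,\beta))>0$ for every $\beta>0$, then $\eta/\tau\to0$ as $T\to\infty$.
\item[(ii)] If $\psi$ is a continuous density with $\psi(0)>0$, then $\eta\le C_\psi\varepsilon$ for all $T$, and $\Lambda_\psi(T)\sim\log T/\psi(0)$ as $T\to\infty$.
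\item[(iii)] If $\psi$ is concentrated at $\alpha$, then $\eta=\alpha\tau$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $s=1/t$. Monotonicity of $\ell_\psi$ gives
\[
\frac{s\Phi'(s)}{\Phi(s)^2}=s\int_0^\infty ye^{-sy}\ell_\psi(y)\,dy\ge\frac{t\ell_\psi(t)}{2e},
\qquad
\frac1{\Phi(s)}\le\Lambda_\psi(t)+t\ell_\psi(t)\le2\Lambda_\psi(t).
\]
In case (i), the probability measures $s^\alpha\psi(d\alpha)/\Phi(s)$ concentrate at $0$ as $s\to0$, so their means $s\Phi'(s)/\Phi(s)$ tend to zero. Hence $t\ell_\psi(t)=o(\Lambda_\psi(t))$. Since $\Lambda_\psi(\infty)=1/\Phi(0^+)=\infty$, this proves (i).

In case (ii), $\Phi(s)\sim\psi(0)/\log t$ and $s\Phi'(s)=O(1/\log^2t)$ as $t\to\infty$. Thus $t\ell_\psi(t)$ is bounded, and so is
$\Lambda_\psi(t)-1/\Phi(1/t)=\int_0^\infty(\mathbf 1_{y<t}-e^{-y/t})\ell_\psi(y)\,dy$.
In case (iii), $\ell_\psi$ is a multiple of $t^{\alpha-1}$.
\end{proof}

We write $z=(x,p)\in\R^{2n}$ and $\langle z\rangle=1+|z|$.

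\begin{Definition}[Cf.\ \cite{CL}]\label{def:sol}
A \emph{solution} of \eqref{HJ} on $[0,\bar\tau]$ is a continuous function $h$ on $[0,\bar\tau]\times\R^{2n}$ with the following properties. First, $h(0,\cdot)=H$. Second, for some $C$,
\begin{equation}\label{class}
|h(r,z)-h(r,z')|\le C(\langle z\rangle+\langle z'\rangle)|z-z'|.
\end{equation}
Third, for every smooth $\varphi$ one has $\varphi_r\le\varphi_x\cdot\varphi_p$ at the local maxima of $h-\varphi$ in $(0,\bar\tau)\times\R^{2n}$, and the opposite inequality at the local minima.
\end{Definition}

\begin{Lemma}\label{lem:unique}
Problem \eqref{HJ} has at most one solution on $[0,\bar\tau]$.
\end{Lemma}

\begin{proof}
We use finite speed of propagation \cite[Section~V]{CL}, \cite[Section~III.3]{BCD}: if $G$ is $A$-Lipschitz, two continuous viscosity solutions of $\partial_rh=G(\nabla h)$ over the ball $|z|\le2R$ that agree at $r=r_0$ also agree in the cone $|z|\le 2R-A(r-r_0)$, $r\ge r_0$.

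Let $R\ge1$. By \eqref{class}, the spatial gradients of test functions touching either of two solutions over this ball are $O(R)$. We may therefore replace the nonlinearity of \eqref{HJ} by a $C'R$-Lipschitz one, with $C'$ independent of $R$. If the solutions agree at $r_0$, they then agree for $|z|\le R$ and $r_0\le r\le r_0+1/C'$. Let $R\to\infty$ and iterate.
\end{proof}

\begin{Lemma}[See \cite{filippov}]\label{lem:filippov}
Let $W(s,x)\subset\R^n$ be nonempty compact sets that are continuous in $(s,x)$ and $A$-Lipschitz in $x$ for the Hausdorff distance. If $\zeta$ is absolutely continuous and $\dist(\zeta'(s),W(s,\zeta(s)))\le\rho$ a.e.\ on $[0,\tau]$, then some solution of $\chi'\in W(s,\chi)$, $\chi(0)=\zeta(0)$, satisfies $|\chi-\zeta|\le\rho\tau e^{A\tau}$.
\end{Lemma}

\section{Main Results}\label{sec:main}

Let $U$ be a compact metric space. Controls are measurable functions with values in $U$. The functions $f:\R^n\times U\to\R^n$ and $L:\R^n\times U\to\R$ are continuous, and there are constants $C_f$, $C_L$ and $\mu\in\R$ such that
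\begin{equation}\label{hyp}
\begin{aligned}
|f(x,v)-f(x',v)|&\le C_f|x-x'|,\\
(f(x,v)-f(x',v))\cdot(x-x')&\le\mu|x-x'|^2,\\
|L(x,v)-L(x',v)|&\le C_L(1+|x|+|x'|)|x-x'|.
\end{aligned}
\end{equation}
We fix $\bar\tau>0$ with $\bar\tau\mu<1$. Unless stated otherwise, the constants $C$, $c_0$ and $\eta_0\le1/e$ depend only on $n$, $f$, $L$ and $\bar\tau$. The symbol $\|\cdot\|$ denotes the $L^2$ norm on a probability space, or the associated operator norm.

For a kernel $\ell$ of type $(\tau,\eta)$ and a control $u$, the Volterra equation $x=x_0+\I f(x,u)$ has a unique continuous solution on $[0,1]$. We define
\[
V_\ell(x_0,p)=\sup_u\int_0^1\big(L(x,u)+p\cdot f(x,u)\big)\,dt,
\qquad \gamma=\eta\log(1/\eta).
\]
The value of \eqref{P} is $V_\ell(x_0,0)$ for the rescaled kernel.

\subsection{Sensitivity analysis}

We first show that the causal operator $\I$ is close in norm to a self-adjoint operator with a tree structure. On $L^2(0,1)$, let $E_j$ be the operator of averaging over the dyadic intervals of length $2^{-j}$. Put
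\[
\Delta_0=E_0,\qquad \Delta_j=E_j-E_{j-1},\qquad \Lambda_j=\Lambda(2^{-j}),\qquad
K_\ell=\sum_{j\ge0}\Lambda_j\Delta_j .
\]
The $\Delta_j$ are mutually orthogonal projections whose sum is the identity. Hence $0\le K_\ell\le\tau$, and $K_\ell$ multiplies constants by $\tau$.

\begin{Lemma}[Hierarchical approximation]\label{lem:haar}
There is an absolute constant $C$ such that $\|\I-K_\ell\|\le C\eta$ for every kernel of type $(\tau,\eta)$.
\end{Lemma}

\begin{proof}
Let $\omega\ne0$ and $a=1/|\omega|$. Then $\int_0^a|e^{-i\omega t}-1|\ell(t)\,dt\le\eta$. On $(a,\infty)$, the function $\ell$ is a mixture of indicators of intervals $(a,b)$, with total weight at most $\ell(a)$. Hence $|\int_a^\infty e^{-i\omega t}\ell(t)\,dt|\le2a\ell(a)\le2\eta$, and
\[
|\hat\ell(\omega)-\Lambda(1/|\omega|)|\le3\eta .
\]
Regard $L^2(0,1)$ as a subspace of $L^2(\R)$. Let $P_0$ be the Fourier projection onto $|\omega|\le1$, and $P_i$, $i\ge1$, the one onto $2^{i-1}<|\omega|\le2^i$. By \eqref{slow}, convolution with $\ell$ differs from $\sum_i\Lambda_iP_i$ by at most $4\eta$ in norm.

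We claim that $\|P_i\Delta_j\|\le C2^{-|i-j|/2}$. Let $F$ belong to the range of $\Delta_j$. It is constant on dyadic intervals of length $2^{-j}$, so for $i>j$
\[
\|F(\cdot+2^{-i})-F\|^2\le4\cdot2^{j-i}\|F\|^2 .
\]
By Plancherel's theorem, the left side is at least a fixed multiple of $\|P_iF\|^2$. For $i<j$, we use that $F$ has mean zero on every dyadic interval of length $2^{1-j}$. Its primitive then has norm at most $2^{1-j}\|F\|$, so $\|P_iF\|\le2^{i+1-j}\|F\|$. This proves the claim.

Since $|\Lambda_i-\Lambda_j|\le\eta|i-j|$, Young's inequality for sequences gives, for every $F\in L^2(0,1)$,
\begin{align*}
\Big\|\sum_i\Lambda_iP_iF-K_\ell F\Big\|^2
&=\sum_i\Big\|\sum_j(\Lambda_i-\Lambda_j)P_i\Delta_jF\Big\|^2\\
&\le C\eta^2\sum_i\Big(\sum_j|i-j|2^{-|i-j|/2}\|\Delta_jF\|\Big)^2
\le C\eta^2\|F\|^2.\qedhere
\end{align*}
\end{proof}

\begin{Lemma}[Dependence on the operator]\label{lem:stab}
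There is $c_0>0$ with the following property. Let $\Omega$ be a probability space and $u:\Omega\to U$ be measurable. Let $A$ be an operator on $L^2(\Omega;\R^n)$ within distance $c_0$ of a self-adjoint operator $K$ with $0\le K\le\bar\tau$. Then, for every $\xi\in L^2$, the equation
\begin{equation}\label{abstract}
X=\xi+Af(X,u)
\end{equation}
has a unique solution, and $\|X\|\le C(1+\|\xi\|)$. If $X'$ corresponds to another such pair $(\xi',A')$ and the same $u$, then
\begin{equation}\label{stab}
\|X-X'\|\le C\big(\|\xi-\xi'\|+\|A-A'\|(1+\|\xi'\|)\big).
\end{equation}
\end{Lemma}

\begin{proof}
Suppose first that $A=A'=K$. Put $d=X-X'$, $e=\xi-\xi'$ and $G=f(X,u)-f(X',u)$, so that $d-e=KG$. Since $K^2\le\bar\tau K$,
\[
\|d\|^2-2\|d\|\|e\|\le\|KG\|^2\le\bar\tau\langle d-e,G\rangle
\le\bar\tau\mu\|d\|^2+\bar\tau C_f\|d\|\|e\|.
\]
As $\bar\tau\mu<1$, we get $\|d\|\le C\|e\|$. If $A=A'$ is only close to $K$, the same argument applies with $e+(A-K)G$ in place of $e$. The new term is absorbed when $c_0$ is small.

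This estimate holds uniformly for the operators $\theta A$, $0\le\theta\le1$. By the contraction principle, solvability for all $\xi$ therefore propagates from $\theta=0$ to $\theta=1$ in steps of fixed size. The function $0$ solves \eqref{abstract} with forcing term $-Af(0,u)$, which gives the bound on $\|X\|$. Finally, $X'$ solves \eqref{abstract} with forcing term $\xi'+(A'-A)f(X',u)$, which gives \eqref{stab}.
\end{proof}

By Lemma~\ref{lem:haar}, Lemma~\ref{lem:stab} applies to $A=\I$ when $\tau\le\bar\tau$ and $\eta\le\eta_0$. We pass from states to payoffs by the following consequence of \eqref{hyp}:
\begin{equation}\label{pay}
\big|\E[(L+p\cdot f)(X,u)-(L+p\cdot f)(X',u)]\big|
\le C(1+|p|+\|X\|+\|X'\|)\|X-X'\|.
\end{equation}

\subsection{Dynamic programming across scales}

\begin{Definition}
Let $\delta>0$ and $m\ge1$, with $m\delta\le\bar\tau$. A \emph{cascade} of length $m$ consists of a probability space, finite $\sigma$-algebras $\mathcal F_0\subset\dots\subset\mathcal F_{m-1}$ with $\mathcal F_0$ trivial, and a $U$-valued random variable $u$. Its state, starting from $x\in\R^n$, is the solution of
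\begin{equation}\label{cascade}
X=x+\delta\sum_{k=0}^{m-1}\E[f(X,u)\mid\mathcal F_k].
\end{equation}
We denote by $S_m(x)\subset\R^{n+1}$ the set of all pairs $(\E f(X,u),\E L(X,u))$ so obtained. We also put $S_0(x)=\{(f,L)(x,v):v\in U\}$ and
\[
h^\delta_m(x,p)=\sup\{c+p\cdot y:(y,c)\in S_m(x)\}.
\]
\end{Definition}

The operator in \eqref{cascade} is self-adjoint and lies between $0$ and $m\delta$, so Lemma~\ref{lem:stab} applies. Note that $h_0^\delta=H$ and that $h^\delta_m$ is convex in $p$.

\begin{Lemma}\label{lem:dpp}
For $m\delta\le\bar\tau$, the sets $S_m(x)$ are compact, their elements satisfy $|y|\le C(1+|x|)$ and $|c|\le C(1+|x|)^2$, and the functions $h^\delta_m$ satisfy \eqref{class} with a common constant. If $(m+1)\delta\le\bar\tau$, then $|h^\delta_{m+1}(z)-h^\delta_m(z)|\le C\delta\langle z\rangle^2$ and
\begin{gather}
(y,c)\in S_{m+1}(x)\iff(y,c)\in\conv S_m(x+\delta y),\label{setrec}\\
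h^\delta_{m+1}(x,p)=\sup_{y\in\R^n}\,\inf_{q\in\R^n}\big\{h^\delta_m(x+\delta y,p+q)-q\cdot y\big\}.\label{rec}
\end{gather}
\end{Lemma}

\begin{proof}
The bounds and \eqref{class} follow from Lemma~\ref{lem:stab} and \eqref{pay}. Deleting or repeating the last $\sigma$-algebra changes the operator in \eqref{cascade} by $\delta$ in norm. This gives the estimate for $h^\delta_{m+1}-h^\delta_m$; for $m=0$ we compare with the zero operator.

For $m=0$, \eqref{setrec} holds because a cascade of length one has the constant state $x+\delta y$. Let $m\ge1$. On each atom of $\mathcal F_1$, a cascade of length $m+1$ with $\E f(X,u)=y$ is a cascade of length $m$ starting from $x+\delta y$. Conversely, finitely many cascades starting from $x+\delta y$ can be joined, with any weights, as the atoms of $\mathcal F_1$. If the weighted mean of their pairs is $(y,c)$, the result satisfies \eqref{cascade} with length $m+1$. This proves \eqref{setrec}.

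By induction, \eqref{setrec} and Carath\'eodory's theorem show that $S_m$ has closed graph, hence compact values. By convex duality, the largest $c$ with $(y,c)\in\conv S_m(x')$ is $\inf_{p'}\{h^\delta_m(x',p')-p'\cdot y\}$, and this infimum is $-\infty$ if there is no such $c$. Taking $x'=x+\delta y$ and $p'=p+q$ gives \eqref{rec}.
\end{proof}

\begin{Lemma}\label{lem:visc}
Problem \eqref{HJ} has a unique solution $h$ on $[0,\bar\tau]$. Moreover, $h^\delta_m(z)\to h(r,z)$ locally uniformly as $\delta\to0$ and $m\delta\to r$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:dpp} and the Arzel\`a--Ascoli theorem, every sequence $\delta\to0$ has a subsequence along which the functions $(m\delta,z)\mapsto h^\delta_m(z)$ converge locally uniformly. The limit $h$ is continuous, satisfies \eqref{class}, and equals $H$ at $r=0$. By Lemma~\ref{lem:unique}, it suffices to check the two inequalities of Definition~\ref{def:sol}.

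We may assume that the local extremum of $h-\varphi$ is strict. It is then a limit of grid points $((m+1)\delta,z)$, $z=(x,p)$, at which $h^\delta-\varphi$ attains its extremum over the grid points of a fixed neighborhood. Adding a constant to $\varphi$, we make this extremal value zero. Below, the derivatives of $\varphi$ are evaluated at $((m+1)\delta,z)$.

\emph{Maximum.} The supremum in \eqref{rec} is attained at some $y$ with $|y|\le C(1+|x|)$. Choosing $q=\delta\varphi_x$, we obtain
\[
0\le\varphi(m\delta,x+\delta y,p+\delta\varphi_x)-\delta\varphi_x\cdot y-\varphi((m+1)\delta,z)
=\delta(\varphi_x\cdot\varphi_p-\varphi_r)+O(\delta^2).
\]
Dividing by $\delta$ gives the required inequality in the limit.

\emph{Minimum.} Here we must control an infimum over all $q$, and we use convexity in $p$. There are $A,\rho>0$, independent of small $\delta$, such that
\begin{equation}\label{taylor}
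h^\delta_m(x+\delta y,p+q)\ge h^\delta_{m+1}(z)-\delta\varphi_r+\delta y\cdot\varphi_x+q\cdot\varphi_p-A(\delta^2+|q|^2)
\end{equation}
whenever $|y-\varphi_p|\le1$ and $|q|\le\rho$. For such $y$, consider the strictly convex function
\[
g_y(q)=h^\delta_m(x+\delta y,p+q)-q\cdot\varphi_p+(A+1)|q|^2 .
\]
Lemma~\ref{lem:dpp} gives $g_y(0)\le h^\delta_{m+1}(z)+O(\delta)$. By \eqref{taylor}, $g_y(q)\ge h^\delta_{m+1}(z)+|q|^2-O(\delta)$ for $|q|\le\rho$. By convexity, the global minimizer $q(y)$ of $g_y$ is $O(\sqrt\delta)$, uniformly in $y$. Being unique, it depends continuously on $y$.

For small $\delta$, Brouwer's theorem now gives a point $y$ of the ball $|y-\varphi_p|\le1$ with
\[
y=\varphi_p-2(A+1)q,\qquad q=q(y).
\]
Minimality of $q$ means that this $y$ is a subgradient of $h^\delta_m(x+\delta y,\cdot)$ at $p+q$. For this $y$, the infimum in \eqref{rec} is therefore attained at $q$, and
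$h^\delta_{m+1}(z)\ge h^\delta_m(x+\delta y,p+q)-q\cdot y$.
We insert \eqref{taylor} and use $q\cdot(\varphi_p-y)=2(A+1)|q|^2$. The result is
\[
\varphi_r\ge y\cdot\varphi_x-A\delta=\varphi_p\cdot\varphi_x-O(\sqrt\delta).\qedhere
\]
\end{proof}

\begin{Theorem}[Limit of the value]\label{thm:value}
Assume \eqref{hyp} and $\bar\tau\mu<1$, and let $h$ be the solution of \eqref{HJ} on $[0,\bar\tau]$. There are $C,\eta_0>0$ such that, for every kernel of type $(\tau,\eta)$ with $\tau\le\bar\tau$ and $\eta\le\eta_0$, and every $z=(x_0,p)$,
\[
|V_\ell(x_0,p)-h(\tau,x_0,p)|\le C\langle z\rangle^2\,\eta\log(1/\eta).
\]
\end{Theorem}

\begin{proof}
Let $N\ge1$ and $\delta=\tau/N$, and suppose that $N=1$ or $\delta\ge3\gamma$. The first three steps prove
\begin{equation}\label{discrete}
|V_\ell(z)-h^\delta_N(z)|\le C\langle z\rangle^2(\delta+\eta).
\end{equation}

\emph{Step 1: choice of scales.} For $0\le k<N$, let $j_k$ be the least $j\ge0$ with $\Lambda_j\le\tau-k\delta$. Thus $j_0=0$. Put
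\[
K=\delta\sum_{k=0}^{N-1}E_{j_k}.
\]
On constants, $K$ is multiplication by $\tau$. On the range of $\Delta_j$, $j\ge1$, it is multiplication by $\delta\,\#\{k:\Lambda_{j-1}>\tau-k\delta\}$, which is within $\delta$ of $\Lambda_{j-1}$. Hence $\|K-K_\ell\|\le\delta+\eta$. By Lemmas~\ref{lem:haar} and \ref{lem:stab} and by \eqref{pay}, replacing $\I$ by $K$ in the state equation changes the payoff of every control by at most $C\langle z\rangle^2(\delta+\eta)$.

\emph{Step 2: upper bound.} With $K$ in place of $\I$, every control defines a cascade of length $N$ on $(0,1)$. Its payoff is thus at most $h^\delta_N(z)$.

\emph{Step 3: lower bound.} Take $(y,c)\in S_N(x_0)$ with $c+p\cdot y=h^\delta_N(z)$. Unfolding \eqref{setrec} with Carath\'eodory's theorem, we obtain a tree of depth $N$ in which each node has at most $n+2$ children, weighted by probabilities. It has the following properties.
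\begin{itemize}
\item A node $\nu$ of depth $k$ carries a point $x_\nu$ and a pair $(y_\nu,c_\nu)\in S_{N-k}(x_\nu)$. The root carries $x_0$ and $(y,c)$.
\item The children of $\nu$ all carry the point $x_\nu+\delta y_\nu$, and the weighted mean of their pairs is $(y_\nu,c_\nu)$.
\item A leaf carries a value $u_\nu\in U$ with $(y_\nu,c_\nu)=(f,L)(x_\nu,u_\nu)$.
\end{itemize}
Since $|y_\nu|\le C(1+|x_\nu|)$, the discrete Gronwall inequality gives $|x_\nu|+|y_\nu|\le C\langle z\rangle$ and $|c_\nu|\le C\langle z\rangle^2$ throughout the tree.

We lay this tree out on the time axis. For $k\le N-2$ we have $\Lambda_{j_k}\ge\tau-k\delta-\eta$, so \eqref{slow} gives $(j_{k+1}-j_k)\eta\ge\delta-\eta$. As $\delta\ge3\gamma$, this implies
\[
2^{-(j_{k+1}-j_k)}\le2\eta^2 .
\]
Assign $(0,1)$ to the root. Suppose that a dyadic interval of length $2^{-j_k}$ has been assigned to a node of depth $k$. If $k\le N-2$, distribute its dyadic subintervals of length $2^{-j_{k+1}}$ among the children, in proportions within $2\eta^2$ of their weights. If $k=N-1$, divide it among the children in the exact proportions. Let $X(t)$ and $u(t)$ be the point and the control value of the leaf to which $t$ is assigned.

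The proportions are rounded at $N-1$ levels, and $(N-1)\eta^2\le\bar\tau\eta$. By backward induction on the depth, the means of $f(X,u)$ and $L(X,u)$ over an interval assigned to $\nu$ differ from $y_\nu$ and $c_\nu$ by at most $C\eta\langle z\rangle$ and $C\eta\langle z\rangle^2$, respectively. Moreover, $X(t)=x_0+\delta\sum y_\nu$, where the sum is over the strict ancestors of the leaf of $t$. Hence
\[
\|X-x_0-Kf(X,u)\|\le C\eta\langle z\rangle,\qquad
\int_0^1(L+p\cdot f)(X,u)\,dt\ge h^\delta_N(z)-C\eta\langle z\rangle^2 .
\]
By Lemma~\ref{lem:stab}, the exact solution for $K$ and $u$ is within $C\eta\langle z\rangle$ of $X$. Together with \eqref{pay} and Step~1, this completes the proof of \eqref{discrete}.

\emph{Step 4: the rate.} Fix $\tau$ and any two integers $N,N'\ge1$. The kernel $\tau\alpha t^{\alpha-1}$ has type $(\tau,\alpha\tau)$. For small $\alpha$, \eqref{discrete} applies to it with both $N$ and $N'$. Letting $\alpha\to0$, we get
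\[
|h^{\tau/N}_N(z)-h^{\tau/N'}_{N'}(z)|\le C\langle z\rangle^2(\tau/N+\tau/N').
\]
Letting $N'\to\infty$ and using Lemma~\ref{lem:visc}, we find $|h^{\delta}_N(z)-h(\tau,z)|\le C\langle z\rangle^2\delta$ for $\delta=\tau/N$. For the given kernel, choose $N=\max\{1,\lfloor\tau/(3\gamma)\rfloor\}$. Then \eqref{discrete} applies and $\delta\le6\gamma$, which proves the theorem.
\end{proof}

\begin{Remark}
Fix $\tau$ with $\tau\mu<1$ and take $\varepsilon=\tau/\Lambda_\psi(T)$. By Lemma~\ref{lem:regimes}, the value of \eqref{P} tends to $h(\tau,x_0,0)$ as $T\to\infty$ for every $\psi$ whose support reaches $0$. The limit does not depend on $\psi$. For a continuous density with $\psi(0)>0$, the error is $O(\log\log T/\log T)$. For the Caputo derivative of order $\alpha$, with $\varepsilon=T=1$ and $\mu<1$, we have $\tau=1/\Gamma(1+\alpha)$, and the value is $h(1,x_0,0)+O(\alpha\log(1/\alpha))$ as $\alpha\to0$.
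\end{Remark}

\begin{Remark}
The rate is optimal up to the logarithm. For $n=1$, $f=1$, $L=x$ and the Caputo kernel, $h(\tau,x_0,0)-V_\ell(x_0,0)=\int_0^1t\ell(t)\,dt=\eta/(1+\alpha)$.

The condition $\bar\tau\mu<1$ cannot be weakened to $\bar\tau\mu\le1$. Take $f=\sin x$ and $L=x$, so that $\mu=1$. For $\tau<1$, all cascades have constant states, and $h(\tau,x,0)$ is the root $X$ of $X=x+\tau\sin X$. Its slope at $x=0$ is $1/(1-\tau)$. Hence \eqref{HJ} has no solution on $[0,1]$ in the sense of Definition~\ref{def:sol}.
\end{Remark}

If $\mu\le0$, then $h$ is defined for all $r\ge0$. For strictly dissipative systems, no relation between $\varepsilon$ and $T$ is needed.

\begin{Corollary}\label{cor:uniform}
Assume \eqref{hyp} with $\mu<0$, and let $\psi$ be a continuous density with $\psi(0)>0$. For each $x_0$, the function $h(\tau,x_0,0)$ has a finite limit as $\tau\to\infty$, and the value of \eqref{P} satisfies
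\[
\lim_{\varepsilon\to0}\ \sup_{T>0}\ \Big|\sup_uJ[u]-h\big(\varepsilon\Lambda_\psi(T),x_0,0\big)\Big|=0 .
\]
\end{Corollary}

\begin{proof}
In this proof, $C$ may depend on $x_0$ but not on $\tau$. Fix a control, let $x$ be its trajectory, and let $X=x_0+K_\ell F$ with $F=f(X,u)$. Since $K_\ell\ge0$,
\[
0\le\langle X-x_0,F\rangle\le\mu\|X-x_0\|^2+\|X-x_0\|\,\|f(x_0,u)\|,
\]
so $\|X\|\le C$. Put $e=(\I-K_\ell)f(x,u)$. In the same way, $0\le\langle x-X-e,f(x,u)-F\rangle$ gives $\|x-X\|\le C\|e\|\le C\eta(1+\|x-X\|)$. Thus $\|x-X\|\le C\eta$ for small $\eta$.

Let $0<\tau_0<\tau$. Cutting $\ell$ off where $\Lambda$ reaches $\tau_0$, we get a kernel $\ell'$ of type $(\tau_0,\eta)$ with $K_{\ell'}=\sum_j\min\{\Lambda_j,\tau_0\}\Delta_j$. Let $X'$ and $F'$ correspond to $K_{\ell'}$. We have $K_\ell F=K_{\ell'}(F+G)$, where
\[
G=\sum_j(\tau_0^{-1}-\Lambda_j^{-1})_+\,\Delta_j(X-x_0),\qquad\|G\|\le C/\tau_0 .
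\]
Hence $0\le\langle X-X',F-F'+G\rangle$, and so $\|X-X'\|\le C/\tau_0$. It follows that
$|V_\ell(x_0,0)-V_{\ell'}(x_0,0)|\le C(\eta+1/\tau_0)$.

Letting $\eta\to0$ with $\tau$ fixed, Theorem~\ref{thm:value} gives $|h(\tau,x_0,0)-h(\tau_0,x_0,0)|\le C/\tau_0$. This proves the first assertion. Applying Theorem~\ref{thm:value} with $\bar\tau=\tau_0$, we then obtain, for all $\tau>0$ and all $\eta\le\eta_0(\tau_0)$,
\[
|V_\ell(x_0,0)-h(\tau,x_0,0)|\le C/\tau_0+C(\tau_0)\gamma .
\]
By Lemma~\ref{lem:regimes}(ii), $\eta\le C_\psi\varepsilon$ for all $T$. Let $\varepsilon\to0$ and then $\tau_0\to\infty$.
\end{proof}

\subsection{Terminal states and the Bolza problem}

The $L^2$ estimates above say nothing about the state at a single instant. To describe it, let $h^0$ be the solution of \eqref{HJ} for $L=0$. By Lemma~\ref{lem:visc}, $h^0(r,x,\cdot)$ is a limit of support functions. It is therefore the support function of a nonempty compact convex set $\V(r,x)$. Applying Lemma~\ref{lem:stab} to cascades, we obtain, for $|p|=1$,
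\begin{equation}\label{h0}
\begin{gathered}
|h^0(r,x,p)|\le C(1+|x|),\\
|h^0(r,x,p)-h^0(r',x',p)|\le C\big(|x-x'|+(1+|x|)|r-r'|\big).
\end{gathered}
\end{equation}
Let $\mathcal R(\tau,x_0)$ be the set of endpoints $\chi(\tau)$ of the solutions of the ordinary differential inclusion
\begin{equation}\label{incl}
\chi'(s)\in\V(\tau-s,\chi(s)),\quad 0\le s\le\tau,\qquad\chi(0)=x_0 .
\end{equation}

\begin{Theorem}[Limit of the terminal states]\label{thm:terminal}
Assume \eqref{hyp} and $\bar\tau\mu<1$. Let $x_0\in\R^n$ and let $g:\R^n\to\R$ be locally Lipschitz. There are $M,C,\eta_0>0$, depending also on $x_0$, and in the case of $C$ on $g$, such that the following hold for every kernel of type $(\tau,\eta)$ with $\tau\le\bar\tau$ and $\eta\le\eta_0$.
\begin{itemize}
\item[(a)] Every trajectory satisfies $|f(x,u)|\le M$, and hence $|x-x_0|\le M\tau$.
\item[(b)] The Hausdorff distance between $\mathcal R(\tau,x_0)$ and the set of reachable states $x(1)$ is at most $C\gamma$.
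\item[(c)] The running and terminal payoffs decouple:
\[
\Big|\sup_u\Big\{\int_0^1L(x,u)\,dt+g(x(1))\Big\}-h(\tau,x_0,0)-\sup_{\mathcal R(\tau,x_0)}g\Big|\le C\gamma .
\]
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Step 1: blocks accumulating at the final time.} For $j\ge0$, put
\[
t_j=(1-\eta)^j,\qquad B_j=[1-t_j,1-t_{j+1}),\qquad s_j=\tau-\Lambda(t_j),\qquad w_j=s_{j+1}-s_j .
\]
Then $|B_j|=\eta t_j$, $s_j\uparrow\tau$, and $w_j=\int_{B_j}\ell(1-t)\,dt\le2\eta^2$ by \eqref{slow}. Given a control, let $F=f(x,u)$ and $M_u=\sup|F|<\infty$. Let $y_j$ be the mean of $F$ on $B_j$, and define
\[
\xi_j=x_0+\int_0^{1-t_j}\ell(1-t)F(t)\,dt,\qquad \zeta_j=x_0+\sum_{i<j}w_iy_i .
\]
Clearly $\xi_j\to x(1)$. Monotonicity of $\ell$ and summation by parts give
\begin{equation}\label{xizeta}
|\xi_j-\zeta_j|\le M_u\sum_{i\ge0}\eta t_i\big(\ell(t_{i+1})-\ell(t_i)\big)
\le\frac{M_u\eta}{1-\eta}\sum_{i\ge1}\ell(t_i)(t_i-t_{i+1})\le2M_u\eta\tau .
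\end{equation}
Let $a=1-t_j$ and $t\in B_j$. The influence of the past on $x(t)$ is almost constant, since
\[
\Big|x_0+\int_0^a\ell(t-s)F(s)\,ds-\xi_j\Big|
\le M_u\big(\Lambda(t_j)-\Lambda(t-a)\big)\le M_u\eta\log\frac{t_j}{t-a}.
\]
After $B_j$ is rescaled to $(0,1)$, the state equation on this block therefore reads
\begin{equation}\label{block}
x=\zeta_j+e_j+\I_jf(x,u),\qquad\|e_j\|\le CM_u\gamma .
\end{equation}
Here $\I_j$ has the kernel $t\mapsto|B_j|\,\ell(|B_j|t)$. Its type is $(r_j,\eta)$, where $r_j=\Lambda(\eta t_j)$ and $0\le\tau-s_j-r_j\le\gamma$.

\emph{Step 2: proof of (a).} By \eqref{block} and Lemma~\ref{lem:stab}, $|y_j|\le C(1+|\zeta_j|+M_u\gamma)$. Gronwall's inequality and \eqref{xizeta} give $|x(1)|\le C(1+M_u\gamma)$. The same bound holds for $x(b)$, $0<b<1$, because $b\ell(b\,\cdot)$ is a kernel of type $(\Lambda(b),\eta)$. Hence $M_u\le C(1+M_u\gamma)$. This proves (a) when $\eta_0$ is small.

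\emph{Step 3: the possible block means.} We now remove $e_j$ from \eqref{block} by Lemma~\ref{lem:stab}, apply Theorem~\ref{thm:value} with $L=0$, and use \eqref{h0}. For every unit vector $p$, and whatever the control was on the earlier blocks, we obtain
\begin{equation}\label{support}
\Big|\sup p\cdot y_j-h^0(\tau-s_j,\zeta_j,p)\Big|\le C\gamma,
\end{equation}
where the supremum is over all controls on $B_j$.

In particular, $\dist(y_j,\V(\tau-s_j,\zeta_j))\le C\gamma$ for every control. The polygon $\zeta$ with $\zeta(s_j)=\zeta_j$ has slopes $y_j$ and extends to a Lipschitz function on $[0,\tau]$. By \eqref{h0}, it satisfies \eqref{incl} up to an error $C\gamma$. Lemma~\ref{lem:filippov} and \eqref{xizeta} yield $\dist(x(1),\mathcal R(\tau,x_0))\le C\gamma$. This is one half of (b). With Theorem~\ref{thm:value}, it also gives the upper bound in (c).

\emph{Step 4: steering.} Let $\chi$ solve \eqref{incl}. Let $j_*$ be the first index with $t_{j_*}\le\eta$. By \eqref{slow}, $s_{j_*}\le2\gamma$. On $[0,1-t_{j_*})$, use a control whose running payoff over $[0,1]$ is at least $V_\ell(x_0,0)-\eta$. By (a), any continuation loses at most $C\eta$ of this payoff.

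Put $d_j=\chi(s_j)-\zeta_j$, so that $|d_{j_*}|\le C\gamma$. For $j\ge j_*$ in turn, let $p$ be a unit vector with $d_j=|d_j|p$. Use \eqref{support} to choose the control on $B_j$ so that
\[
p\cdot y_j\ge h^0(\tau-s_j,\zeta_j,p)-C\gamma .
\]
For almost every $s\in[s_j,s_{j+1}]$, \eqref{h0} gives $p\cdot\chi'(s)\le h^0(\tau-s_j,\zeta_j,p)+C(|d_j|+w_j)$. Since $w_j\le2\gamma^2$, it follows that
\[
|d_{j+1}|^2\le|d_j|^2+Cw_j|d_j|(|d_j|+\gamma)+Cw_j^2\le(1+Cw_j)|d_j|^2+Cw_j\gamma^2 .
\]
As $\sum w_j=\tau$, we get $|d_j|\le C\gamma$ for all $j\ge j_*$. Hence $|x(1)-\chi(\tau)|\le C\gamma$. This proves the other half of (b) and, with Theorem~\ref{thm:value}, the lower bound in (c).
\end{proof}

\begin{Remark}
The variable $s$ in \eqref{incl} measures the time that remains. For $\psi(0)>0$, the velocity $\chi'(s)$ is chosen when the remaining time is $T^{1-s/\tau+o(1)}$. The available velocities are not those of the original system. For instance, if $f=Ax+Bu$ with $U$ a compact subset of a Euclidean space, taking expectations in \eqref{cascade} gives $\V(r,x)=(I-rA)^{-1}(Ax+B\conv U)$.
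\end{Remark}

\subsection{A sufficient condition for the turnpike property}

If the state and adjoint equations of \cite{NT20} are replaced by their formal limits, one obtains the algebraic system
\begin{equation}\label{static}
\bar x=x_0+\tau\nabla_pH(\bar x,\bar\lambda),\qquad\bar\lambda=\tau\nabla_xH(\bar x,\bar\lambda).
\end{equation}
Its solutions are the initial points of the characteristics of \eqref{HJ} through $(\tau,x_0,0)$. The next result gives a condition under which such a solution is a turnpike. Unlike a classical turnpike, it depends on the initial state and on the horizon.

\begin{Theorem}[Turnpike]\label{thm:turnpike}
Assume \eqref{hyp} and $\bar\tau\mu<1$. Fix $x_0$ and $\tau\in(0,\bar\tau]$, and let $M$ be as in Theorem~\ref{thm:terminal}. Let $(\bar x,\bar\lambda)$ be a point of differentiability of $H$ that solves \eqref{static}. Suppose that there are $\theta\ge0$ and $c>0$ such that
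\begin{equation}\label{cond}
H(\bar x+d,\bar\lambda+\theta d)\le H(\bar x,\bar\lambda)+(\nabla_xH+\theta\nabla_pH)(\bar x,\bar\lambda)\cdot d+\Big(\frac\theta\tau-c\Big)|d|^2
\end{equation}
whenever $|\bar x+d-x_0|\le M\tau$. Then $h(\tau,x_0,0)=H(\bar x,\bar\lambda)-\bar\lambda\cdot\nabla_pH(\bar x,\bar\lambda)$. Moreover, for every kernel of type $(\tau,\eta)$ with $\eta\le\eta_0$ and every control,
\[
\int_0^1|x(t)-\bar x|^2\,dt\le C\Big(\eta+V_\ell(x_0,0)-\int_0^1L(x,u)\,dt\Big),
\]
where $C$ is independent of the kernel and of the control.
\end{Theorem}

\begin{proof}
Let $\bar u$ attain the maximum in $H(\bar x,\bar\lambda)$. By differentiability, $\bar y:=f(\bar x,\bar u)=\nabla_pH(\bar x,\bar\lambda)$. Hence $\bar c:=L(\bar x,\bar u)=H(\bar x,\bar\lambda)-\bar\lambda\cdot\bar y$. The constant $\bar x$ solves $X=x_0+K_\ell f(X,\bar u)$, so Lemmas~\ref{lem:haar} and \ref{lem:stab} give $V_\ell(x_0,0)\ge\bar c-C\eta$.

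For any control, put $d=x-\bar x$ and $G=f(x,u)-\bar y$. Then $\|d-K_\ell G\|\le C\eta$. Since $\int_0^1 K_\ell G=\tau\int_0^1 G$ and $K_\ell^2\le\tau K_\ell$, we have
\[
\Big|\int_0^1(d/\tau-G)\,dt\Big|\le C\eta,\qquad\langle d,G\rangle\ge\|d\|^2/\tau-C\eta .
\]
By the definition of $H$, Theorem~\ref{thm:terminal}(a), \eqref{static} and \eqref{cond},
\begin{align*}
L(x,u)&\le H(x,\bar\lambda+\theta d)-(\bar\lambda+\theta d)\cdot f(x,u)\\
&\le\bar c+\bar\lambda\cdot(d/\tau-G)-\theta\,d\cdot G+(\theta/\tau-c)|d|^2 .
\end{align*}
Integration gives $\int_0^1L(x,u)\,dt\le\bar c-c\|d\|^2+C\eta$. Together with the lower bound on $V_\ell$, this proves the estimate and shows that $V_\ell(x_0,0)=\bar c+O(\eta)$. Letting $\eta\to0$ in Theorem~\ref{thm:value}, we get $h(\tau,x_0,0)=\bar c$.
\end{proof}

\begin{Remark}
Condition \eqref{cond} holds with $\theta=0$ if $H(\cdot,\bar\lambda)$ is strongly concave. This is a strict counterpart of the concavity assumed in \cite{NT20}. No concavity is needed if $\nabla H$ is Lipschitz near $(x_0,0)$ and $\tau$ is small. In that case \eqref{static} has a solution near $(x_0,0)$ by the contraction principle, and \eqref{cond} holds with $\theta=1$ by Taylor's formula.
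\end{Remark}

Without such conditions, the static limit can fail already for a scalar system.

\begin{Example}\label{ex:osc}
Let $\psi$ be a continuous density with $\psi(0)>0$. Fix $0<\kappa<\tau$, put $\varepsilon=\tau/\Lambda_\psi(T)$, and consider
\begin{gather*}
J[u]=\frac1T\int_0^T\Big(\kappa\,x(t)u(t)-\frac{x(t)^2}2\Big)dt\longrightarrow\max,\\
\CD x(t)=\varepsilon u(t),\qquad x(0)=0,\qquad|u(t)|\le1 .
\end{gather*}
Here $\mu=0$. The static problem, in which $x=\tau u$, has the value $\max\{0,\kappa\tau-\tau^2/2\}$. This is strictly less than $\kappa^2/2$. On the other hand, in rescaled time $\|x-K_\ell u\|\le C\eta$, so
\begin{equation}\label{exJ}
J[u]=\frac{\kappa^2}2\|u\|^2-\frac12\sum_{j\ge0}(\Lambda_j-\kappa)^2\|\Delta_ju\|^2+O(\eta).
\end{equation}
Choose $j\ge1$ with $|\Lambda_j-\kappa|\le\eta$. The square wave with values $\pm1$ and period $2^{1-j}$ lies in the range of $\Delta_j$, and its payoff is $\kappa^2/2+O(\eta)$. Therefore
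\[
h(\tau,0,0)=\kappa^2/2 .
\]

Now take any controls whose payoffs tend to this value as $T\to\infty$. By \eqref{exJ}, $\|u\|\to1$ and $\sum_j(\Lambda_j-\kappa)^2\|\Delta_ju\|^2\to0$. Thus $\|x-\kappa u\|\to0$ and $\Delta_0u\to0$. The $L^2$ distance from $x$ to the constants tends to $\kappa$, so there is no turnpike.

The projection $\Delta_j$ corresponds to the time scale $2^{-j}T$ of the original problem, and $\Lambda_j=\tau\Lambda_\psi(2^{-j}T)/\Lambda_\psi(T)$. By Lemma~\ref{lem:regimes}(ii), for every $\rho>0$, all but a vanishing part of $\sum_j\|\Delta_ju\|^2$ comes from time scales between $T^{\kappa/\tau-\rho}$ and $T^{\kappa/\tau+\rho}$. In this sense, optimal controls oscillate with period $T^{\kappa/\tau+o(1)}$. A product of $n$ copies with different values of $\kappa$ requires $n$ different powers of the horizon.

For a single order and fixed $\tau$, the optimal controls for different horizons are rescalings of one another. Hence no fixed mean order $\bar\alpha$, such as the mean value argument of \cite{NT20,NT21} might suggest, reproduces this behavior.
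\end{Example}

\section{Conclusion}\label{sec:conc}

For autonomous problems satisfying \eqref{hyp} and $\tau\mu<1$, we identified the ultraslow limit of distributed-order optimal control. The memory of the system reduces to $n$ additional variables. One Hamilton--Jacobi equation on phase space, started from Pontryagin's Hamiltonian, then gives the limit of the values and, with $L=0$, the limit of the reachable sets. The static limit is correct under \eqref{cond} and can fail otherwise.

Three questions remain open. The first is to find the limit when $\tau\mu\ge1$, where the algebraic state equation may have several branches. The second is whether the factor $\log(1/\eta)$ in Theorem~\ref{thm:value} can be removed. The third is whether some problem requires a continuum of time scales; the problems of Example~\ref{ex:osc} require only finitely many.

\end{document}
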